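# Fractional cut covers below the Goemans–Williamson ratio: a trade-off with running time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neto and Ben-Ameur showed that the minimum weight of a fractional cut cover can be approximated in polynomial time within $1/\alpha+\epsilon$, where $\alpha\approx0.87856$ is the Goemans–Williamson constant. We obtain ratios below $1/\alpha$. For a graph with $n$ nodes and any integer $K\ge2$, a randomized algorithm reaches the ratio $1/\alpha-2^{-O(\sqrt{\log K})}$ in time $2^{n/K}$, up to a factor polynomial in $K$ and the input length. A small fixed gain $\epsilon$ thus takes exponential time, but with an exponent of only $\epsilon^{\Omega(\log(1/\epsilon))}n$. Moreover, $n$ may be replaced by the size $k$ of any given node set whose deletion leaves a weakly bipartite graph. This yields a gain $2^{-O(\sqrt{\log (k+2)})}$ in polynomial time, whatever the order and the degrees of the graph. The results allow arbitrary non-negative edge demands. The same trade-off holds for the maximum cut problem with non-negative weights.

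**Keywords:** cut cover, maximum cut, approximation, semidefinite programming, exponential-time algorithm

## 1 Introduction

Let $G=(V,E)$ be a simple graph with $n$ nodes and at least one edge, and let $\mathcal C$ be the family of its cuts. Given a non-zero demand vector $z\in\mathbb Q_+^E$, a *fractional cut cover* is a feasible solution of the linear program

$$(FC)\quad\begin{cases}Z^*(G,z)=\min\sum_{C\in\mathcal C}\lambda_C\\ \text{s.t. }\ \sum_{C\ni e}\lambda_C\ge z_e,\quad\forall e\in E,\\ \phantom{\text{s.t. }}\ \lambda\in\mathbb R_+^{\mathcal C}.\end{cases}$$

The case of unit demands was introduced by Šámal [18]. For this case, Neto and Ben-Ameur [15] gave two polynomial-time approximations of the optimal value with ratio $1/\alpha+\epsilon$, where

$$\alpha=\min_{-1<r\le1}\frac{2\arccos(-r)}{\pi(1+r)}=0.87856\ldots$$

We study how much time suffices to get below $1/\alpha$.

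A graph is *weakly bipartite* if its bipartite subgraph polytope is described by the odd cycle inequalities and the bounds $0\le x_e\le1$. Bipartite graphs and planar graphs are examples. On this class, the optimal value for unit demands is determined in [15]. Our guarantee depends only on the distance to the class. Call $X\subseteq V$ a *deletion set* if $G-X$ is weakly bipartite. Every vertex cover is a deletion set, and in particular one may always take $X=V$. Throughout, $\log$ is the binary logarithm.

**Theorem 1.** *There are an absolute constant $c$ and a randomized algorithm with the following property. Given $G$, $z$, a deletion set of size $k$ and an integer $K\ge2$, it returns, with probability at least $1-2^{-n}$, a fractional cut cover of weight at most*

$$\Big(\frac1\alpha-2^{-c\sqrt{\log K}}\Big)Z^*(G,z).$$

*The cover uses $2^{O(\sqrt{\log K})}\log n$ cuts. The running time is $2^{k/K}$ times a polynomial in $K$ and the input length.*

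Taking $X=V$ and $K=\lfloor2^{(\log(1/\epsilon)/c)^2}\rfloor$, or taking $K=k+2$, gives the two ends of the trade-off.

**Corollary 1.** *(i) For every fixed $\epsilon\in(0,2^{-c}]$, the ratio $1/\alpha-\epsilon$ is achievable on all graphs in randomized time $2^{\epsilon^{\Omega(\log(1/\epsilon))}n}$, up to a polynomial factor.*

*(ii) Given a deletion set of size $k$, the ratio $1/\alpha-2^{-c\sqrt{\log(k+2)}}$ is achievable in randomized polynomial time.*

As is customary for hyperplane rounding, we allow real linear algebra and Gaussian sampling. Semidefinite programs are solved up to a prescribed additive error.

**Contents of the paper**

Section 2 reviews earlier work and the tools we borrow. Section 3 reduces Theorem 1 to a statement on maximum cuts. In Section 4 we build a family of semidefinite relaxations and study their solutions. These are rounded in Section 5, and Section 6 lists open questions.

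## 2 Related work and tools

Benedetto Proença, de Carli Silva, Sato and Tunçel [2] extended the ratio $1/\alpha+\epsilon$ to arbitrary demands and produced explicit covers with $O_\epsilon(\log n)$ cuts. By the approximate separation argument of [15], improvements for the weighted maximum cut problem carry over to $(FC)$, so we also compare with those.

For graphs of maximum degree $\Delta$, the local improvement method of Feige, Karpinski and Langberg [5] was sharpened by Hsieh and Kothari [10], and then by Buhai et al. [3], who reach $\alpha+\Omega(1/(\Delta\log\Delta))$. On general graphs this gain is inverse polynomial in $n$, whereas Corollary 1(ii) always gives $n^{-o(1)}$. Chang, Ghoshal and Lee [4] gain $2^{-O(d)}$ from a vector solution that satisfies the triangle inequalities and in which every neighbourhood spans at most $d$ dimensions. For maximum cut, a constant gain on all graphs is NP-hard under the Unique Games Conjecture [11], and an unconditional proof is announced in [16].

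Manurangsi and Trevisan [14] ask whether Unique-Games-hard approximation tasks, including the ratio $\alpha+\epsilon$ for maximum cut, can be solved in subexponential time, or at least significantly faster than by limited brute force. They give algorithms of the second kind for vertex cover, minimum uncut and related problems. Theorem 2 below gives one for maximum cut. We know of no earlier algorithm for the ratio $\alpha+\epsilon$ whose exponent decreases faster than every power of $\epsilon$.

We use two classical results. The minimum defining $\alpha$ is attained at a unique point $\rho$, and $0.68<\rho<0.70$.

**Proposition 1.** [6] *If $u,v$ are unit vectors and $g$ is a standard Gaussian vector, then $\langle g,u\rangle$ and $\langle g,v\rangle$ have different signs with probability $\arccos\langle u,v\rangle/\pi\ge\alpha(1-\langle u,v\rangle)/2$.*

**Proposition 2.** [8] *In a weakly bipartite graph with non-negative weights, a maximum cut can be found in polynomial time.*

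Several ideas in the proof also come from earlier work. Enumerating a leading eigenspace, and using traces of powers when it is too large, come from [1,12]; see [9] for a use on maximum cut. Our relaxations use Lasserre's hierarchy [13]. The first rounding follows [3,5,10], its analysis through tensor moments follows [4,10], and the second rounding is Zwick's outward rotation [19].

The new ingredients are in Section 4. A decomposition into closed walks shows that neighbourhoods always have a substantial low-dimensional *component*. We then show that such a component suffices for a gain polynomial in the inverse of its dimension.

## 3 From cuts to covers

The main work is the following result.

**Theorem 2.** *Given $G$, weights $w\in\mathbb Q_+^E$, a deletion set of size $k$ and an integer $K\ge2$, one can find, with probability at least $1-2^{-n}$, a cut of weight at least $\alpha+2^{-O(\sqrt{\log K})}$ times the maximum. The running time is as in Theorem 1.*

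We pass to covers by the multiplicative weights method [17], after raising the small demands as in [2].

**Proposition 3.** *Suppose that an oracle returns an $(\alpha+\epsilon)$-approximate maximum cut of $G$ for any non-negative weights. Then $O(\epsilon^{-3}\log n)$ calls yield a fractional cut cover of weight at most $(1/\alpha-\epsilon/2)Z^*(G,z)$, supported on the returned cuts.*

*Proof.* Scale $z$ so that $\max_ez_e=1$; then $Z^*(G,z)\ge1$. Put $a=\alpha+\epsilon\le1$, $\xi=\epsilon/10$, $z'_e=\max(z_e,\xi)$ and $Z'=Z^*(G,z')$. A uniformly random bipartition cuts each edge with probability $1/2$. Hence $Z'\le2$ and $Z'\le Z^*(G,z)+2\xi\le(1+2\xi)Z^*(G,z)$.

Start with $p_e=1$ for all $e$, and perform $N=\lceil3\xi^{-3}\ln(2|E|)\rceil$ rounds. In each round, call the oracle with $w_e=p_e/z'_e$ and multiply $p_e$ by $1-\xi^2/z'_e$ for every edge of the returned cut $C$.

Summing the constraints of $(FC)$ for $z'$ with multipliers $w_e$ shows that some cut has weight at least $\sum_ep_e/Z'$. A round decreases $\sum_ep_e$ by $\xi^2w(C)$, so it multiplies this sum by at most $1-\xi^2a/Z'$. If $e$ lies in $n_e$ of the $N$ cuts, we get

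$$(1-\xi^2/z'_e)^{n_e}\le|E|\exp(-N\xi^2a/Z').$$

Since $\xi^2/z'_e\le\xi$ and $a/Z'>1/3$, taking logarithms gives

$$\frac{n_e\xi^2}{(1-\xi)z'_e}\ge\frac{N\xi^2a}{Z'}-\ln|E|\ge(1-\xi)\frac{N\xi^2a}{Z'}.$$

Give each of the $N$ cuts the weight $\max_ez_e/n_e$. This is a cover of total weight at most $Z'/((1-\xi)^2a)$. Its ratio is at most

$$\frac{1+2\xi}{(1-\xi)^2a}\le\frac{1+\epsilon/2}{\alpha+\epsilon}\le\frac1\alpha-\frac\epsilon2.\qquad\square$$

Theorem 1 follows from Theorem 2 and Proposition 3, each call being repeated so that it fails with probability at most $2^{-n}/N$.

We now fix an instance of Theorem 2, with $w\ne0$ and deletion set $X$. Let $E_X$ be the set of edges meeting $X$, and put $\omega=w(E_X)/w(E)$.

**Lemma 1.** *If $\omega<1/8$, a cut with ratio $8/9>\alpha$ can be found in polynomial time.*

*Proof.* Normalize $w(E)=1$. By Proposition 2, compute a maximum cut of $G-X$. Its weight $w_0$ is at least $(1-\omega)/2$. Inserting the nodes of $X$ greedily adds at least $\omega/2$, while the optimum is at most $w_0+\omega$. The ratio is therefore at least $1/(1+\omega)$. $\square$

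From now on we assume $\omega\ge1/8$, so that $k\ge1$.

## 4 A family of semidefinite relaxations

Discard the edges of weight zero and then the isolated nodes. Define a symmetric probability measure on ordered pairs by $\mu(i,j)=w_{ij}/(2w(E))$ for $ij\in E$, and $\mu(i,j)=0$ otherwise. Put

$$d_i=\sum_j\mu(i,j),\qquad A_{ij}=\frac{\mu(i,j)}{d_i},\qquad \mathrm{val}(x)=\sum_{i,j}\mu(i,j)\frac{1-x_ix_j}2 .$$

Let $\mathrm{OPT}$ be the maximum of $\mathrm{val}$ on $\{-1,1\}^V$.

We use a small rational absolute constant $\tau\le1/100$, which is fixed in the proof of Proposition 4. Constants hidden in $O(\tau)$ depend neither on $\tau$ nor on the input. Set

$$t=2\big\lceil\sqrt{\log K}\big\rceil,\qquad \delta=\tau^{2t+2}K^{-2/t}.\tag{1}$$

Thus $t$ is even and, once $\tau$ is fixed, $\delta\ge2^{-O(\sqrt{\log K})}$.

### 4.1 Decomposing the weights

For a symmetric measure $\nu$ with $0\le\nu\le\mu$, let $B[\nu]$ be the matrix with entries $\nu(i,j)/\sqrt{d_id_j}$. Its operator norm is at most $1$. For $F\subseteq E_X$, let $\mu_F$ be the restriction of $\mu$ to $F$, and let $B_F=B[\mu_F]$. We write $\mu_X$ for $\mu_{E_X}$. Every non-zero entry of $B_F$ lies in a row or a column indexed by $X$, so $B_F$ has rank at most $2k$.

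Call $F$ *rich* if $\operatorname{tr}B_F^t\ge2k\tau^t/K$. In that case define

$$\nu_F(i,j)=\frac{(B_F)_{ij}\,(B_F^{t-1})_{ij}}{\operatorname{tr}B_F^t}.$$

This is a symmetric probability measure supported on $F$. It is the law of one step of a weighted random closed walk of length $t$.

**Lemma 2.** *One can compute in polynomial time a decomposition*

$$\mu_X=\sum_{F\in\mathcal F}c_F\,\nu_F+\mu',$$

*where each $F\in\mathcal F$ is rich, $c_F\ge0$, the measure $\mu'$ is symmetric and non-negative, and $B[\mu']$ has fewer than $2k/K$ eigenvalues of modulus at least $\tau$.*

*Proof.* Start with $\mu'=\mu_X$. While the support $F$ of $\mu'$ is rich, subtract from $\mu'$ the largest multiple of $\nu_F$ that keeps it non-negative. Each step removes an edge from the support, so there are at most $|E|$ steps. The measures $\nu_F$ are defined from the original weights and have rational entries of polynomial size. The coefficients $c_F$ solve a triangular system with these entries, so they also have polynomial size.

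At the end, $0\le B[\mu']\le B_F$ entrywise for a set $F$ that is not rich. Hence $\operatorname{tr}B[\mu']^t<2k\tau^t/K$. As $t$ is even, the eigenvalue bound follows. $\square$

### 4.2 The relaxations

Write $B'=B[\mu']$ and $y(x)=(\sqrt{d_i}\,x_i)_{i\in V}$. This is a unit vector for $x\in\{-1,1\}^V$. Let $L$ be the span of the eigenvectors of $B'$ with eigenvalue of modulus at least $\tau$, and let $D=\dim L$.

Let $\mathcal N$ consist of the points of norm at most $2$ in a cubic grid of mesh $\tau/\sqrt D$ in $L$, with $\mathcal N=\{0\}$ if $D=0$. Comparing volumes gives

$$|\mathcal N|\le(13/\tau)^{2k/K}.\tag{2}$$

Each vector $B'y(x)$ is within $\tau$ of the unit ball of $L$, hence within $2\tau$ of $\mathcal N$.

We compute with polynomials modulo the relations $x_i^2=1$. A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $4$ such that $\tilde{\mathbb E}[1]=1$ and $\tilde{\mathbb E}[P^2]\ge0$ whenever $\deg P\le2$. For $m\in\mathcal N$, consider the semidefinite program of polynomial size

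$$(SDP_m)\quad\begin{cases}\max\ \tilde{\mathbb E}[\mathrm{val}(x)]\\ \text{s.t. }\ \tilde{\mathbb E}\big[\|B'y(x)-m\|^2\big]\le9\tau^2,\\ \phantom{\text{s.t. }}\ \tilde{\mathbb E}\text{ is a pseudo-expectation.}\end{cases}$$

Fix a feasible solution of one of these programs. It satisfies the Cauchy–Schwarz inequality for polynomials of degree at most $2$. In particular, its value on every monomial lies in $[-1,1]$.

Let $\mathcal H$ be the Euclidean space of affine polynomials with inner product $\langle f,f'\rangle=\tilde{\mathbb E}[ff']$, modulo the elements of norm zero. For affine $f$ and quadratic $P$,

$$|\tilde{\mathbb E}[x_ifP]|\le\|f\|\,\tilde{\mathbb E}[P^2]^{1/2},\tag{3}$$

and the same holds without the factor $x_i$. So $\tilde{\mathbb E}$ is well defined on products of four elements of $\mathcal H$. Let $v_i$ and $v_0$ be the unit vectors of $\mathcal H$ represented by $x_i$ and $1$.

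Put $\rho_{ij}=-\langle v_i,v_j\rangle$. A pair $(i,j)$ is *tight* if $|\rho_{ij}-\rho|\le\tau$, and *loose* otherwise. Let $\ell$ be the $\mu$-measure of the loose pairs. For a tight pair, set

$$s_{ij}=\sqrt{1-\rho_{ij}^2}\ge0.7,\qquad u_{ij}=\frac{v_j+\rho_{ij}v_i}{s_{ij}}.$$

Then $u_{ij}$ is a unit vector orthogonal to $v_i$. For a loose pair, set $u_{ij}=0$.

The operator $\Sigma_i=\sum_jA_{ij}u_{ij}u_{ij}^T$ has trace at most $1$. Let $W_i$ be the span of its eigenvectors with eigenvalue greater than $\delta$. Then $\dim W_i\le1/\delta$ and $W_i\perp v_i$. Let $f_{ij}$ be the projection of $u_{ij}$ on $W_i$, and let $a_{ij}=\|f_{ij}\|^2$. Finally put $h_{ij}=s_{ij}(u_{ij}-f_{ij})$ for tight pairs and $h_{ij}=0$ for loose pairs. By construction,

$$\langle h_{ij},v_j\rangle=\|h_{ij}\|^2,\qquad \sum_jA_{ij}\langle h_{ij},\theta\rangle^2\le\delta\|\theta\|^2\quad\text{for all }\theta\in\mathcal H.\tag{4}$$

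### 4.3 Neighbourhoods have a low-dimensional component

We show that, under each measure of the decomposition, $\|h_{ij}\|^2$ is on average at most about $1-\rho_{ij}$.

**Lemma 3.** *If $F$ is rich, then $\sum_{i,j}\nu_F(i,j)\,(\|h_{ij}\|^2-1+\rho_{ij})\le4\tau$.*

*Proof.* Write $B=B_F$ and $T=\operatorname{tr}B^t$. Let $\bar h$ and $\bar\rho$ be the $\nu_F$-averages of $\|h_{ij}\|^2$ and $\rho_{ij}$. Take an orthonormal eigenbasis $(e_p)$ of $B$, with eigenvalues $\lambda_p$, and define the following vectors of $\mathcal H$:

$$V_{pq}=\sum_je_p(j)e_q(j)\,v_j,\qquad H_{pq}=\sum_{i,j}e_q(i)B_{ij}e_p(j)\,h_{ij}.$$

Then $V_{pq}=V_{qp}$ and $\sum_q\|V_{pq}\|^2=1$. Expanding, and using the identity in (4), we obtain

$$T\bar h=\sum_{p,q}\lambda_q^{t-1}\langle H_{pq},V_{pq}\rangle,\qquad T\bar\rho=-\sum_{p,q}\lambda_p\lambda_q^{t-1}\|V_{pq}\|^2.\tag{5}$$

We need two estimates on the vectors $H_{pq}$. Since $B_{ij}^2\le A_{ij}A_{ji}$, the Cauchy–Schwarz inequality and (4) give, for every unit vector $\theta$,

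$$\Big(\sum_jB_{ij}e_p(j)\langle h_{ij},\theta\rangle\Big)^2\le\delta\sum_jA_{ji}\,e_p(j)^2.$$

Maximizing over $\theta$ for each $i$, and summing over $i$, yields

$$\sum_q\|H_{pq}\|^2=\sum_i\Big\|\sum_jB_{ij}e_p(j)h_{ij}\Big\|^2\le\delta.\tag{6}$$

Next, $B$ has non-negative entries and $2\langle h_{ij},h_{i'j}\rangle\le\|h_{ij}\|^2+\|h_{i'j}\|^2$. Therefore

$$\sum_{p,q}\lambda_q^{t-2}\|H_{pq}\|^2=\sum_{i,i',j}(B^{t-2})_{ii'}B_{ij}B_{i'j}\langle h_{ij},h_{i'j}\rangle\le T\bar h.\tag{7}$$

Let $\mathcal S=\{(p,q):|\lambda_p|<\tau|\lambda_q|\}$, and define $\kappa$ by $T\kappa=\sum_{(p,q)\in\mathcal S}\lambda_q^t\|V_{pq}\|^2$. The same sum over all pairs equals $T$.

Consider the first sum in (5). By the arithmetic–geometric mean inequality and (7), the pairs in $\mathcal S$ contribute at most $T(\bar h+\kappa)/2$. By (6), the other pairs contribute at most

$$\tau^{1-t}\sqrt\delta\sum_p|\lambda_p|^{t-1}\le\tau^{1-t}\sqrt\delta\;T\Big(\frac{2k}T\Big)^{1/t}\le\tau^{-t}K^{1/t}\sqrt\delta\;T=\tau T.$$

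Here we used Hölder's inequality with the rank bound, then the richness of $F$, then (1). It follows that $\bar h\le\kappa+2\tau$.

Now consider the second sum in (5). The pairs in $\mathcal S$ contribute at most $\tau T$ in absolute value. Those with $(q,p)\in\mathcal S$ contribute at most $\tau^{t-1}T\le\tau T$. The remaining pairs form a symmetric set $\mathcal R$ disjoint from $\mathcal S$. By Young's inequality and symmetry,

$$\sum_{\mathcal R}|\lambda_p||\lambda_q|^{t-1}\|V_{pq}\|^2\le\sum_{\mathcal R}\frac{\lambda_p^t+(t-1)\lambda_q^t}{t}\|V_{pq}\|^2=\sum_{\mathcal R}\lambda_q^t\|V_{pq}\|^2\le T(1-\kappa).$$

Hence $\bar\rho\le1-\kappa+2\tau$. Adding the two bounds proves the lemma. $\square$

For the remainder $\mu'$ we use the constraint of $(SDP_m)$.

**Lemma 4.** $\sum_{i,j}\mu'(i,j)\,(\|h_{ij}\|^2-1+\rho_{ij})\le5\tau$.

*Proof.* Let $\bar x_j=\tilde{\mathbb E}[x_j]=\langle v_j,v_0\rangle$, $\bar y=y(\bar x)$ and $y^\circ=y(x)-\bar y$. We have $\tilde{\mathbb E}[\|y^\circ\|^2]\le1$ and

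$$\tilde{\mathbb E}[\|B'y^\circ\|^2]=\tilde{\mathbb E}[\|B'y(x)-m\|^2]-\|B'\bar y-m\|^2\le9\tau^2.$$

By the Cauchy–Schwarz inequality and the symmetry of $\mu'$,

$$\sum_{i,j}\mu'(i,j)\rho_{ij}=-\bar y^TB'\bar y-\tilde{\mathbb E}[(y^\circ)^TB'y^\circ]\le\sum_{i,j}\mu'(i,j)\bar x_j^2+3\tau.\tag{8}$$

Since $\|v_j-\bar x_jv_0\|^2=1-\bar x_j^2$, the identity in (4) gives

$$\|h_{ij}\|^2=\langle h_{ij},v_j-\bar x_jv_0\rangle+\bar x_j\langle h_{ij},v_0\rangle\le\frac{\|h_{ij}\|^2+1-\bar x_j^2}2+|\langle h_{ij},v_0\rangle|.$$

Thus $\|h_{ij}\|^2\le1-\bar x_j^2+2|\langle h_{ij},v_0\rangle|$. By (4) and $\mu'\le\mu$, we have $\sum_{i,j}\mu'(i,j)|\langle h_{ij},v_0\rangle|\le\sqrt\delta\le\tau$. Summing against $\mu'$ and adding (8) completes the proof. $\square$

**Corollary 2.** *If $\ell\le\tau$, the average $\bar a$ of $a_{ij}$ under $\mu_X/\omega$ satisfies $\bar a\ge\rho/(1+\rho)-O(\tau)$.*

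*Proof.* As $\sum_Fc_F\le1$, Lemmas 2, 3 and 4 give $\sum_{i,j}\mu_X(i,j)(\|h_{ij}\|^2-1+\rho_{ij})\le9\tau$. For a tight pair, $\|h_{ij}\|^2=(1-\rho_{ij}^2)(1-a_{ij})$, so

$$\|h_{ij}\|^2-1+\rho_{ij}=(1-\rho)\big(\rho-(1+\rho)a_{ij}\big)+O(\tau).$$

All terms are bounded, and the loose pairs have measure at most $\tau$. Hence $\omega(1-\rho)(\rho-(1+\rho)\bar a)\le O(\tau)$, and we conclude with $\omega\ge1/8$. $\square$

### 4.4 A lower bound on third moments

Let $M_i=\sum_jA_{ij}\,u_{ij}^{\otimes3}$, and let $\|M_i\|$ be its Euclidean norm.

**Proposition 4.** *If $\tau$ is a sufficiently small absolute constant and $\ell\le\tau$, then $\sum_id_i\|M_i\|\ge\delta^3/4500$.*

*Proof.* We bound from both sides the quantity

$$Q=\sum_{i,j}\mu(i,j)\,\tilde{\mathbb E}[x_i\,u_{ij}\,f_{ij}^2].$$

*Lower bound.* For a tight pair, take $P=(x_i+x_j)f_{ij}$ and $P'=1+x_ix_j$. Then $PP'=2P$, $P^2=2P'f_{ij}^2$ and $P'^2=2P'$. Moreover $\tilde{\mathbb E}[P]=s_{ij}a_{ij}$ and $\tilde{\mathbb E}[P']=1-\rho_{ij}$. The Cauchy–Schwarz inequality gives

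$$\tilde{\mathbb E}[P'f_{ij}^2]\ge\frac{s_{ij}^2a_{ij}^2}{1-\rho_{ij}}=(1+\rho_{ij})a_{ij}^2.$$

Put $\psi(a)=(1+\rho)a^2-(1-\rho)a$. Since $s_{ij}x_iu_{ij}=P'-(1-\rho_{ij})$, we obtain

$$\tilde{\mathbb E}[x_iu_{ij}f_{ij}^2]\ge\frac{\psi(a_{ij})}{\sqrt{1-\rho^2}}-O(\tau).$$

This also holds for loose pairs, for which $u_{ij}=0$ and $a_{ij}=0$.

The function $\psi$ is convex, and it is increasing on $[0.1,1]$. From $0.68<\rho<0.70$ we get

$$\min\psi=-\frac{(1-\rho)^2}{4(1+\rho)}>-0.016,\qquad \psi\Big(\frac\rho{1+\rho}\Big)=\frac{\rho(2\rho-1)}{1+\rho}>0.144 .$$

Jensen's inequality on $E_X$, Corollary 2 and $\omega\ge1/8$ now give

$$\sum_{i,j}\mu(i,j)\psi(a_{ij})\ge0.144\,\omega-0.016(1-\omega)-O(\tau)\ge0.004-O(\tau).$$

We fix $\tau$ small enough that these inequalities imply $Q\ge1/500$.

*Upper bound.* Fix $i$, and let $b_1,\dots,b_r$ be an orthonormal basis of $W_i$ made of eigenvectors of $\Sigma_i$. Each $u_{ij}$ is represented by a linear form whose coefficients have $\ell_1$-norm at most $3$. The vector $b_p$ equals $\sum_jA_{ij}\langle u_{ij},b_p\rangle u_{ij}$ divided by an eigenvalue greater than $\delta$. So it has a representative of $\ell_1$-norm at most $3/\delta$, and $\tilde{\mathbb E}[b_p^2b_q^2]\le(3/\delta)^4$.

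The vectors $M_i^{pq}=\sum_jA_{ij}\langle u_{ij},b_p\rangle\langle u_{ij},b_q\rangle u_{ij}$ are slices of $M_i$, so $\sum_{p,q}\|M_i^{pq}\|^2\le\|M_i\|^2$. By (3) and $r\le1/\delta$,

$$\sum_jA_{ij}\tilde{\mathbb E}[x_iu_{ij}f_{ij}^2]=\sum_{p,q}\tilde{\mathbb E}[x_iM_i^{pq}b_pb_q]\le\frac9{\delta^2}\sum_{p,q}\|M_i^{pq}\|\le\frac9{\delta^3}\|M_i\|.$$

Hence $Q\le9\delta^{-3}\sum_id_i\|M_i\|$, and the result follows. $\square$

## 5 Randomized rounding

We keep the feasible solution of Section 4 and put $\eta=10^{-9}\delta^6$. Two roundings are used, according to the measure $\ell$ of the loose pairs. We adopt the convention $\operatorname{sgn}0=0$.

### 5.1 The case of few loose pairs

Draw a standard Gaussian vector $g$ in $\mathcal H$, and set

$$g_i=\langle g,v_i\rangle,\qquad \sigma_i=\operatorname{sgn}g_i,\qquad g_{ij}=\langle g,u_{ij}\rangle,\qquad Y_i=\sum_jA_{ij}\operatorname{sgn}g_{ij}.$$

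Let $\beta=\eta/100$. Put $\sigma'_i=-\operatorname{sgn}Y_i$ if $|g_i|\le\beta$ and $Y_i\ne0$, and $\sigma'_i=\sigma_i$ otherwise.

**Proposition 5.** *If $\ell\le\eta/20$, then $\mathbb E[\mathrm{val}(\sigma')]\ge\alpha\,\tilde{\mathbb E}[\mathrm{val}]+\eta^2/400$.*

*Proof.* By Proposition 1 and $|Y_i|\le1$,

$$\mathbb E|Y_i|\ge\mathbb E[Y_i^2]=\frac2\pi\sum_{j,j'}A_{ij}A_{ij'}\arcsin\langle u_{ij},u_{ij'}\rangle\ge\frac{\|M_i\|^2}{3\pi}.$$

For the last step, expand $\arcsin$ in its Taylor series. The coefficients are non-negative, the cubic one is $1/6$, and the coefficient of degree $q$ multiplies $\|\sum_jA_{ij}u_{ij}^{\otimes q}\|^2$. Since $\ell\le\tau$, Proposition 4 and convexity give $\sum_id_i\mathbb E|Y_i|\ge\eta$.

Let $\Delta_i=\sigma'_i-\sigma_i$. By the symmetry of $\mu$,

$$\mathrm{val}(\sigma')-\mathrm{val}(\sigma)=-\sum_id_i\Delta_iY_i+\sum_{i,j}\mu(i,j)R_{ij},\qquad R_{ij}=\Delta_i\Big(\operatorname{sgn}g_{ij}-\frac{\sigma_j+\sigma'_j}2\Big).$$

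Let $p_\beta=\Pr(|g_i|\le\beta)\ge\beta/2$. As $u_{ij}\perp v_i$ for all $j$, the variable $g_i$ is independent of $(g_{ij})_j$. Therefore $\mathbb E[-\Delta_iY_i]=p_\beta\,\mathbb E|Y_i|$.

We have $|R_{ij}|\le4$, and $R_{ij}=0$ unless $|g_i|\le\beta$. Suppose that $(i,j)$ is tight, $|g_i|\le\beta$ and $|g_{ij}|>4\beta$. Then $g_j=s_{ij}g_{ij}-\rho_{ij}g_i$ has the sign of $g_{ij}$ and modulus greater than $\beta$, so again $R_{ij}=0$. For a tight pair, $\Pr(|g_{ij}|\le4\beta)\le4\beta$. Altogether,

$$\mathbb E[\mathrm{val}(\sigma')-\mathrm{val}(\sigma)]\ge p_\beta(\eta-16\beta-4\ell)\ge\frac{p_\beta\,\eta}2\ge\frac{\eta^2}{400}.$$

Finally, $\mathbb E[\mathrm{val}(\sigma)]\ge\alpha\,\tilde{\mathbb E}[\mathrm{val}]$ by Proposition 1. $\square$

### 5.2 The case of many loose pairs

For $0\le\gamma\le1$, define

$$\varphi_\gamma(r)=\frac{\arccos(-(1-\gamma)r)}\pi-\alpha\,\frac{1+r}2 .$$

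We have $\varphi_0\ge0$ on $[-1,1]$. The minimum $\zeta$ of $\varphi_0$ on $\{r\in[0,1]:|r-\rho|\ge\tau\}$ is a positive absolute constant. Choose $\gamma$ by

$$\sqrt\gamma=\eta\cdot\min(\zeta/2,\,1/4000).$$

Then $\gamma\le\eta^2/400$ and $\gamma\ge2^{-O(\sqrt{\log K})}$. Let $\sigma''_i=\operatorname{sgn}(\sqrt{1-\gamma}\,g_i+\sqrt\gamma\,g'_i)$, where the $g'_i$ are new independent standard Gaussian variables.

**Proposition 6.** *If $\ell>\eta/20$, then $\mathbb E[\mathrm{val}(\sigma'')]\ge\alpha\,\tilde{\mathbb E}[\mathrm{val}]+\gamma$.*

*Proof.* By Proposition 1, $\mathbb E[\mathrm{val}(\sigma'')]-\alpha\,\tilde{\mathbb E}[\mathrm{val}]=\sum_{i,j}\mu(i,j)\varphi_\gamma(\rho_{ij})$. Write $r=\rho_{ij}$ and distinguish three cases.

- If the pair is tight, then $\varphi_\gamma(r)\ge-\gamma$, because $\arccos$ is $2$-Lipschitz on $[-0.71,0]$.
- If the pair is loose and $r\ge0$, then $\varphi_\gamma(r)\ge\zeta-\sqrt\gamma\ge\sqrt\gamma$. Indeed, $\arccos$ varies by at most $\arccos(1-\gamma)\le\pi\sqrt\gamma$ on an interval of length $\gamma$.
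- If $r<0$, put $s=1+(1-\gamma)r\in[\gamma,1]$. From $\arccos(1-s)\ge\sqrt{2s}$ and $1+r\le s\le\sqrt s$, we get $\varphi_\gamma(r)\ge(\sqrt2/\pi-\alpha/2)\sqrt s\ge\sqrt\gamma/100$.

The sum is therefore at least $\ell\sqrt\gamma/100-\gamma\ge\sqrt\gamma\,(\eta/2000-\sqrt\gamma)\ge\gamma$. $\square$

### 5.3 The algorithm

*Proof of Theorem 2.* If $\omega<1/8$, apply Lemma 1. Otherwise proceed as follows.

- Step 1. Compute the decomposition of Lemma 2 and the set $\mathcal N$.
- Step 2. For each $m\in\mathcal N$, run the ellipsoid method on $(SDP_m)$ with additive accuracy $\gamma/4$. Discard $m$ if no feasible solution is found.
- Step 3. Round each solution $\lceil4n/\gamma\rceil$ times with each of the two procedures, and return the best cut obtained.

Let $x^*$ be optimal, and choose $m\in\mathcal N$ with $\|B'y(x^*)-m\|\le2\tau$. Evaluation at $x^*$ is feasible for $(SDP_m)$, so the value of this program is at least $\mathrm{OPT}$.

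Mix this solution with the uniform distribution on $\{-1,1\}^V$, giving weight $\tau^2/2$ to the latter. The resulting moment matrix is at least $(\tau^2/2)I$. The extra constraint has slack at least $\tau^2/2$, because $\|B'y(x)-m\|\le3$ for all $x$. The feasible region is thus bounded and contains a ball of inverse polynomial radius. For this $m$, Step 2 therefore returns in polynomial time a feasible solution of value at least $\mathrm{OPT}-\gamma/4$ [7].

By Propositions 5 and 6, one of the two roundings of this solution has expected value at least $\alpha\,\mathrm{OPT}+3\gamma/4$. As $\mathrm{val}\le1$, each trial of that rounding reaches $\alpha\,\mathrm{OPT}+\gamma/2\ge(\alpha+\gamma/2)\mathrm{OPT}$ with probability at least $\gamma/4$. Step 3 consequently fails with probability at most $e^{-n}$.

The running time is $|\mathcal N|$ times a polynomial in $K$ and the input length. To finish, run the algorithm with $\lceil2\log(13/\tau)\rceil K$ in place of $K$. Then $|\mathcal N|\le2^{k/K}$ by (2), and we still have $\gamma\ge2^{-O(\sqrt{\log K})}$. $\square$

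## 6 Conclusion

We lowered the ratio $1/\alpha+\epsilon$ for fractional cut covers to $1/\alpha-2^{-O(\sqrt{\log K})}$, at the cost of a factor $2^{k/K}$ in the running time, where $k\le n$ is the size of a given deletion set. The constants were not optimized, and the gain is too small to be of computational interest.

For a fixed gain on general graphs, the running time remains exponential. It is open whether some fixed gain can be obtained in time $2^{o(n)}$. We also do not know whether the term $\sqrt{\log K}$, which comes from balancing the two factors in (1), can be reduced.

## References

1. Arora, S., Barak, B., Steurer, D.: Subexponential algorithms for unique games and related problems. J. ACM 62 (5) (2015), Article 42.
2. Benedetto Proença, N., de Carli Silva, M.K., Sato, C.M., Tunçel, L.: A primal-dual extension of the Goemans–Williamson algorithm for the weighted fractional cut-covering problem. arXiv:2311.15346.
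3. Buhai, R.-D., Ghoshal, S., Huang, N., Kothari, P., Lee, E., Makarychev, K., Makarychev, Y.: Optimal algorithms and hardness for Max-Cut in bounded degree graphs. arXiv:2610.27216.
4. Chang, H.-C., Ghoshal, S., Lee, E.: Max Cut with small-dimensional SDP solutions. arXiv:2604.13971.
5. Feige, U., Karpinski, M., Langberg, M.: Improved approximation of Max-Cut on graphs of bounded degree. J. Algorithms 43 (2002) 201–219.
6. Goemans, M.X., Williamson, D.P.: Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. J. ACM 42 (1995) 1115–1145.
7. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization, 2nd edition. Springer, 1993.
8. Grötschel, M., Pulleyblank, W.R.: Weakly bipartite graphs and the max-cut problem. Oper. Res. Lett. 1 (1981) 23–27.
9. Hopkins, S.B., Schramm, T., Trevisan, L.: Subexponential LPs approximate Max-Cut. FOCS 2020.
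10. Hsieh, J.-T., Kothari, P.K.: Approximating Max-Cut on bounded degree graphs: tighter analysis of the FKL algorithm. ICALP 2023.
11. Khot, S., Kindler, G., Mossel, E., O'Donnell, R.: Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? SIAM J. Comput. 37 (2007) 319–357.
12. Kolla, A.: Spectral algorithms for unique games. Comput. Complexity 20 (2011) 177–206.
13. Lasserre, J.B.: An explicit equivalent positive semidefinite program for nonlinear 0-1 programs. SIAM J. Optim. 12 (2002) 756–769.
14. Manurangsi, P., Trevisan, L.: Mildly exponential time approximation algorithms for vertex cover, uniform sparsest cut and related problems. arXiv:1807.09898.
15. Neto, J., Ben-Ameur, W.: On fractional cut covers. Discrete Appl. Math. 265 (2019) 168–181.
16. OpenAI: A direct proof of optimal Max-Cut hardness. Preprint, github.com/openai/math, 2026.
17. Plotkin, S.A., Shmoys, D.B., Tardos, É.: Fast approximation algorithms for fractional packing and covering problems. Math. Oper. Res. 20 (1995) 257–301.
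18. Šámal, R.: Cubical coloring – fractional covering by cuts and semidefinite programming. Discrete Math. Theor. Comput. Sci. 17 (2) (2015) 251–266.
19. Zwick, U.: Outward rotations: a tool for rounding solutions of semidefinite programming relaxations, with applications to MAX CUT and other problems. STOC 1999.
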